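# SYMMETRIC DUALITY AT BOUNDED COMPLEXITY AND THE CLASSIFICATION OF MONOTYPIC POLYTOPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McLinden's symmetric duality model (1977) combines convex functions by addition and infimal convolution, and perturbs them by translation. We determine when these operations can be repeated indefinitely within a class of bounded complexity. Consider a family of closed convex functions on $R^n$, each bounded below and with full-dimensional domain, which is stable under the three operations and under positive multiples. If the epigraphs have finite Vapnik–Chervonenkis dimension, then in fixed coordinates every member is quadratic in some variables and linear on a polyhedron in the others. The constraint normals come from one finite "monotypic" set. We identify the admissible linear terms and prove the converse.

The main step is a complete list of the monotypic sets in every dimension. They are the direct sums of sets obtained from planar sets, or from one cyclic family, by repeatedly splitting a vector. This classifies the monotypic and the strongly monotypic polytopes of McMullen, Schneider and Shephard (1974). It also classifies the finite point sets with only one triangulation using all their points.

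AMS Subject Classification: Primary 52B12, 90C25; Secondary 05B35

Key Words: Symmetric duality, Infimal convolution, Minkowski addition, Monotypic polytopes, Circuits

## EXPLANATION

Boxes can be intersected and added without ever producing anything but boxes. The same holds for polygons with prescribed edge normals. Most other kinds of constraint set become more complicated at each step, and so do the dual problems which describe them. This paper lists the exceptions in every finite dimension, and finds the objective functions which can accompany them.

## 1. Introduction

Suppose a convex program is assembled from pieces of a prescribed kind, such as quadratic costs or linear inequalities with given normals. Imposing two requirements at once adds the corresponding functions. Dividing a resource between two activities convolves them. Changing a right-hand side translates one of them. Conjugacy interchanges the first two operations, so a symmetric theory must accommodate both.

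Symmetric duality theories were given by R. J. Duffin [8] in 1956 for linear programs, by E. Eisenberg [10] in 1961 for homogeneous programs, and by R. W. Cottle [6] in 1963 for quadratic programs. In 1977, L. McLinden [12] placed all three in one model, built from a sum $h_1+h_2$ and a convolution $k_1\,\square\,k_2$. His aim was a dual problem no harder in kind than the primal. In general the convolutions remain in the model as suboptimizations over auxiliary variables. We ask which structures can absorb them, however often the operations are repeated, while keeping a description of bounded size.

For indicator functions the two operations are intersection and Minkowski addition, and the question leads to an older one. In 1974, P. McMullen, R. Schneider and G. C. Shephard [13] studied the *monotypic* polytopes, whose facial structure is determined by their facet normals. They related these to summands and intersections of translates, and determined the three-dimensional and the centrally symmetric ones. They also introduced the narrower class of strongly monotypic polytopes. Related intersection properties were studied by Borowska and Grzybowski [3]. V. Bui [4] proved the conjecture of [13] that a polytope is strongly monotypic if every nonempty intersection of its translates is a summand of it. The corresponding point sets in the plane were listed by Dujmović, Eppstein, Suderman and Wood [9] and by Cardó [5]. We know of no earlier classification of either class in arbitrary dimension.

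We give that classification here (Theorem B). With it we answer the duality question for functions on $R^n$ which are bounded below and have full-dimensional domains (Theorem A).

The theorems are stated in §2. In §3 we develop the basic properties of monotypic sets and prove the sufficiency half of Theorem A. Theorem B is proved in §§4,5, and the necessity half of Theorem A in §6. Some comments follow in §7. Standard convex analysis is taken from Rockafellar [17] and elementary matroid theory from Oxley [14]. The proofs also use two deeper results, Tutte's wheels-and-whirls theorem and the Jörgens–Calabi–Pogorelov theorem, which are stated where they are needed.

## 2. Stable families and monotypic configurations

We write $\psi_P$ and $\sigma_P$ for the indicator and support functions of $P$, and $\operatorname{pos}A$ for the set of nonnegative combinations of $A$.

Let $\mathcal B$ be a nonempty family of closed convex functions on $R^n$, each bounded below and with a domain having nonempty interior. Call $\mathcal B$ *stable* if, whenever $f,g\in\mathcal B$, it contains

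(a) all translates and positive multiples of $f$;

(b) $f+g$, provided the interiors of the two domains meet;

(c) $\operatorname{cl}(f\,\square\,g)$.

We say $\mathcal B$ has *bounded complexity* if its epigraphs have finite Vapnik–Chervonenkis dimension. This means that for some $m$, no set of more than $m$ points of $R^{n+1}$ is shattered, that is, has all its subsets cut out by epigraphs. The condition is weak. It holds whenever $\mathcal B$ is described by one semialgebraic formula with finitely many real parameters.

A *configuration* $N$ is a finite set of nonzero vectors, no two of them positively proportional. We identify each vector with its positive multiples. The *rank* of $N$ is the dimension of its span. An *$N$-polyhedron* is a set

$$P(b)=\{x\mid\langle x,a\rangle\le b_a,\ \forall a\in N\},\qquad -\infty<b_a\le+\infty .$$

A *circuit* is a minimal linearly dependent subset $C$ of $N$. It has an essentially unique relation

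$$\sum_{a\in C^+}t_aa=\sum_{a\in C^-}t_aa,\qquad t_a>0, \tag{2.1}$$

where the *sides* $C^+$ and $C^-$ partition $C$. If both sides are nonempty, the common value in (2.1) is nonzero and is called the *Radon vector* of $C$. The circuit is *crossing* if each side has at least two elements.

Call $N$ *monotypic* if it contains all its Radon vectors, and *strongly monotypic* if it has no crossing circuit. The second property implies the first. Agreement with the terminology of [13] is checked in Proposition 2 and Corollary 9A.

A *cell* of $N$ is an independent subset $A$ such that $\operatorname{pos}A$ contains no other element of $N$. Let $N_0$ be the set of elements which belong to every maximal cell.

Write $x=(x_1,x_2)\in R^{n_1}\times R^{n_2}$, and let $N$ be a monotypic configuration spanning $R^{n_2}$. The associated *standard family* consists of all functions which are bounded below and have the form

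$$f(x)=q(x_1)-\langle x_2,s\rangle+\psi_P(x_2). \tag{2.2}$$

Here $q$ is a convex polynomial of degree at most two, $s\in\operatorname{pos}N_0$, and $P$ is a full-dimensional $N$-polyhedron.

**THEOREM A.** *Every standard family is stable and has bounded complexity. Every stable family of bounded complexity is contained in a standard family, after a linear change of coordinates.*

It remains to list the possible $N$. For $n\ge3$ and $\lambda>0$, the *cyclic configuration* $Z(n,\lambda)$ consists of a basis $e_1,\dots,e_n$ and the vectors

$$d_i=e_{i+1}-\lambda e_i\qquad(i\bmod n).$$

To *split* an element $d$ of a configuration $N$, take a vector $e$ outside the span of $N$ and adjoin $e$ and $d-e$. Call $d$ *extreme* if $d\notin\operatorname{pos}(N\setminus\{d\})$. An extreme $d$ may be either kept or discarded in the splitting. Any other $d$ must be kept.

A *direct sum* of configurations is their union, placed in independent subspaces.

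**THEOREM B.** *A configuration is monotypic if and only if it is a direct sum of configurations, each obtained by finitely many splittings from a configuration of rank at most two or from a cyclic configuration. It is strongly monotypic if and only if it can be so obtained by splitting only extreme elements.*

For polyhedra, splitting $d$ forms the wedge over the facet with normal $d$. Keeping $d$ allows the sharp ridge of the wedge to be truncated.

## 3. The underlying fan and the standard families

For polytopes, the first two propositions are essentially contained in [13]. We include proofs because unbounded polyhedra are needed as well.

**PROPOSITION 1.** *Let $N$ be monotypic. Each $v\in\operatorname{pos}N$ has exactly one expression $v=\sum_a\mu_a(v)a$ in which $\mu(v)\ge0$ is supported on a cell. For every nonempty $N$-polyhedron $P$,*

$$\sigma_P(v)=\sum_a\mu_a(v)\,\sigma_P(a),\qquad v\in\operatorname{pos}N, \tag{3.1}$$

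*where $0\cdot\infty=0$. Off $\operatorname{pos}N$ one has $\sigma_P=+\infty$.*

PROOF. Suppose $v\in\operatorname{pos}B$ with $B\subset N$. Among the independent sets $A\subset N\cap\operatorname{pos}B$ with $v\in\operatorname{pos}A$, choose one for which $\operatorname{pos}A$ is minimal. If this cone contained another element $z$ of $N$, it would be a union of smaller cones, each obtained by substituting $z$ for one element of $A$. Hence $A$ is a cell, and it lies in $\operatorname{pos}B$.

Suppose two different expressions are supported on cells $A$ and $A'$. Their difference is a linear relation, and some circuit conforms to its signs [16]. Thus $C^+\subset A$ and $C^-\subset A'$. Both sides are nonempty, because $A$ and $A'$ are independent. The Radon vector lies in $N\cap\operatorname{pos}A=A$, so it is the only element of $C^+$. It is likewise the only element of $C^-$, which is absurd.

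In (3.1), sublinearity gives "$\le$". If $\sigma_P(v)$ is finite, it is attained at some $x$, and then $v\in\operatorname{pos}B$, where $B$ is the set of constraints active at $x$. The support of $\mu(v)$ lies in $\operatorname{pos}B$, so each of its elements is also maximized at $x$. This gives equality, and also the last assertion. ∎

**PROPOSITION 2.** *For a configuration $N$ spanning $R^n$, the following are equivalent:*

(a) *$N$ is monotypic;*

(b) *the sum of two nonempty $N$-polyhedra is always an $N$-polyhedron;*

(c) *all polyhedra whose set of facet normals is $N$ have the same normal fan;*

(d) *exactly one simplicial fan has ray set $N$ and support $\operatorname{pos}N$.*

*In this case the fan in* (c) *and* (d) *consists of the cones generated by the cells.*

PROOF. Assume (a), and put $b_a=\sigma_P(a)+\sigma_{P'}(a)$. Then $P(b)\supset P+P'$, while (3.1) gives $\sigma_{P(b)}\le\sigma_P+\sigma_{P'}$. This proves (b). Conversely, let $C$ be a circuit with Radon vector $w$. The cones $\operatorname{pos}C^\pm$ meet in the ray of $w$, so their polars add up to the half-space with normal $w$. Hence (b) implies $w\in N$.

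The polyhedron $P_0$ with $b_a=|a|$ has every element of $N$ as a facet normal. So there is at least one fan of pointed cones with ray set $N$ and support $\operatorname{pos}N$. A cone of any such fan has the form $\operatorname{pos}B$, where $B=N\cap\operatorname{pos}B$ consists of its extreme rays. Assume (a). A circuit in $B$ would have two nonempty sides and a Radon vector on an extreme ray, which is impossible. So $B$ is a cell. By the uniqueness in Proposition 1, all cells occur. This proves (c), (d) and the last assertion.

Finally assume (c) or (d). Then all simple polyhedra with facet normals $N$ have the same normal fan $\Sigma$. For an independent set $A\subset N$, define $P_A$ by $b_a=0$ on $A$ and $b_a=1$ elsewhere. For $\varepsilon>0$, the $N$-polyhedron with

$$b_a=\sigma_{P_A}(a)+\varepsilon\sigma_{P_0}(a)$$

contains $P_A+\varepsilon P_0$, and therefore has a facet in each of its bounding hyperplanes. A small perturbation of $b$ makes it simple without losing a facet. The value of a feasible linear program is continuous in $b$, so on letting $\varepsilon\to0$ we find that $\sigma_{P_A}$ is linear on each cone of $\Sigma$. It is also nonnegative. Hence its zero set $\operatorname{pos}A$ is a union of cones of $\Sigma$. Taking $A=C^+$ and $A=C^-$ shows that every Radon vector spans a ray of $\Sigma$. ∎

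**PROPOSITION 3.** *Every standard family is stable and has bounded complexity.*

PROOF. Each epigraph is defined by at most $|N|+1$ inequalities of degree at most two, so the complexity is bounded. Conditions (a) and (b) for stability are clear. Convolution acts separately on $x_1$ and $x_2$, and it preserves the convex quadratics which are bounded below.

It remains to convolve $\psi_P-\langle\cdot,s\rangle$ with $\psi_{P'}-\langle\cdot,s'\rangle$, where $\sigma_P(s)$ and $\sigma_{P'}(s')$ are finite. Since $N_0$ lies in every maximal cell,

$$\mu(y+r)=\mu(y)+\mu(r)\qquad(y\in\operatorname{pos}N,\ r\in\operatorname{pos}N_0). \tag{3.2}$$

Define $t\in\operatorname{pos}N_0$ by $\mu(t)=\min\{\mu(s),\mu(s')\}$. We claim that

$$\sigma_P(v+s)+\sigma_{P'}(v+s')=\sigma_{P+P'}(v+t)+\sigma_P(s-t)+\sigma_{P'}(s'-t). \tag{3.3}$$

The last two terms are finite by (3.1). If $v+t\in\operatorname{pos}N$, then (3.3) follows from (3.1) and (3.2). If the left side is finite, then (3.2) gives

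$$\mu(v+s)+\mu(s'-t)=\mu(v+s')+\mu(s-t).$$

The vectors $\mu(s-t)$ and $\mu(s'-t)$ have disjoint supports. Hence $\mu(v+s)\ge\mu(s-t)$, and so $v+t\in\operatorname{pos}N$. In the remaining case both sides of (3.3) are $+\infty$.

Taking conjugates in (3.3) shows that the convolution is $\psi_{P+P'}-\langle\cdot,t\rangle$ plus a constant. Proposition 2(b) completes the proof. ∎

## 4. Prime configurations

For $S\subset N$, the *contraction* $N/S$ consists of the nonzero images of the elements of $N$ modulo $\operatorname{span}S$. A circuit of $N/z$ lifts to a circuit of $N$, possibly with $z$ adjoined, and the two relations agree modulo $z$. Hence contraction preserves both monotypy and strong monotypy. Passing to a subset preserves strong monotypy.

Suppose that $N\subset U\cup U'$, where $U$ and $U'$ are subspaces with $U+U'=\operatorname{span}N$. If this never happens with $U,U'$ nonzero and $U\cap U'=0$, then $N$ is *connected*. Equivalently, any two of its elements lie in a common circuit. The pair $(U,U')$ is a *separation* if both subspaces have dimension at least two and $U\cap U'$ is a line. A connected configuration with no separation is *prime*.

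We first show that in a monotypic configuration every crossing circuit produces a separation.

**PROPOSITION 4.** *Let $N\subset R^3$ be monotypic, and let $a+b=c+d$ be the relation of a circuit. Then $N\subset\operatorname{span}\{a,b\}\cup\operatorname{span}\{c,d\}$.*

PROOF. The vector $w=a+b$ belongs to $N$, and $a,c,w$ is a basis. An element off both planes has the form $z=\alpha a+\gamma c+\zeta w$ with $\alpha\gamma\neq0$. By interchanging $a$ with $b$, or $c$ with $d$, we may assume $\alpha,\gamma>0$.

Keeping $\alpha$ and $\gamma$ fixed, take $\zeta$ as large as possible subject to $z\in N$. Take $\eta$ as large as possible subject to $c'=c+\eta w\in N$. With $\delta=\zeta-\gamma\eta$, we have

$$\alpha a+\gamma c'=z-\delta w,\qquad z+\alpha b=\gamma c'+(\alpha+\delta)w .$$

If $\delta<0$, the first equation is the relation of a circuit, and its Radon vector contradicts the choice of $\zeta$. If $\delta\ge0$, the second is the relation of a circuit, and its Radon vector contradicts the choice of $\eta$. ∎

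**PROPOSITION 5.** *A prime monotypic configuration is strongly monotypic.*

PROOF. Suppose $C$ is a crossing circuit, with Radon vector $w\in N$. Remove one element from each side of $C$, leaving nonempty sets $I$ and $J$. Then $\{w\}\cup I\cup J$ is independent. Extend it by a set $K\subset N$ to a basis. Say that $z\in N$ *joins* two elements of $I\cup J\cup K$ if its coordinates at both are nonzero.

No element $z$ joins some $a\in I$ to some $c\in J$. Otherwise, contract all the basis elements except $w,a,c$. The circuit $C$ becomes a four-element crossing circuit in rank three, and $z$ lies off both of its planes. This contradicts Proposition 4.

Suppose that, for some choice of $K$, a path $k_0,k_1,\dots,k_l$ of joined elements leads from $I$ to $J$. Choose $K$ and the path so that $l$ is least. Then $l\ge2$ and $k_1\in K$. Let $z_i$ join $k_{i-1}$ to $k_i$. By minimality, its coordinates at all other vertices of the path vanish. Exchange $k_1$ for $z_1$ in the basis. In the new basis $z_2$ joins $k_0$ to $k_2$, while the coordinates of $z_3,\dots,z_l$ are unchanged. This gives a shorter path, a contradiction.

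Hence $I\cup J\cup K$ can be partitioned into sets $K_1\supset I$ and $K_2\supset J$ which are not joined to each other. The spans of $\{w\}\cup K_1$ and $\{w\}\cup K_2$ form a separation. ∎

We now use matroid connectivity. A matroid with rank function $r$ is *3-connected* if, for $k=1,2$, it has no partition $(S,T)$ with

$$|S|,|T|\ge k\quad\text{and}\quad r(S)+r(T)<r(S\cup T)+k.$$

A 3-connected matroid with at least four elements has no loops or parallel elements.

**PROPOSITION 6.** *Let $Z=Z(n,\lambda)$ be cyclic.*

(a) *$Z$ is strongly monotypic.*

(b) *No larger configuration with the same span is strongly monotypic.*

(c) *Suppose $M$ is strongly monotypic, $z\in M$, and the other elements of $M$ project bijectively onto $M/z=Z$. Then $M$ is not 3-connected.*

PROOF. (a) Every relation in $Z$ has the form $\sum_it_i(e_{i+1}-\lambda e_i-d_i)=0$. Consider the relation of a circuit. If some $t_k$ vanishes, take a maximal cyclic run $t_i,\dots,t_{j-1}$ of nonzero coefficients. The circuit contains $e_i,d_i,\dots,d_{j-1},e_j$. Since $e_j$ is a positive combination of the other vectors in this list, the list is the whole circuit, and it is not crossing.

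If no $t_k$ vanishes, the circuit contains every $d_i$ and at most one $e_i$. Then $t_{i-1}=\lambda t_i$ for all but at most one $i$. So all the $d_i$ lie on one side, and again the circuit is not crossing.

(b) Let $z=\sum z_ie_i$ be nonzero and not in $Z$. It suffices to expand $z$ in a basis from $Z$ with at least two positive coefficients and one negative coefficient, since this exhibits a crossing circuit. To *advance* $i$ means to substitute $e_i=(e_{i+1}-d_i)/\lambda$.

If all $z_i\ge0$, at least two are positive. As $n\ge3$, we can label them $z_i,z_j$ with $j\ne i+1$. Advancing $i$ gives positive coefficients at $e_{i+1},e_j$ and a negative one at $d_i$.

If all $z_i\le0$, say with $z_1<0$, advance $1$ and then $2$. This gives positive coefficients at $d_1,d_2$ and a negative one at $e_3$.

If both signs occur, we may assume that $z_2$ is the only positive coordinate. If $z_j<0$ for some $j\neq1$, advancing $j$ gives positive coefficients at $d_j,e_2$ and a negative one at $e_{j+1}$. Otherwise $z=\alpha d_1+\beta e_2$ with $\alpha>0$ and $\beta\ne0$. Then $z=\alpha d_1+\beta(e_3-d_2)/\lambda$ is the required expansion.

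(c) Give the elements of $M\setminus\{z\}$ the names of their images. The relations in $M$ are spanned by $n$ circuit relations

$$e_{i+1}=\lambda e_i+d_i+\tau_iz .$$

None of these is crossing, so $\tau_i\ge0$. Suppose $\tau_i,\tau_j>0$ with $i\ne j$. Then

$$\tau_je_{i+1}+\tau_i(\lambda e_j+d_j)=\tau_ie_{j+1}+\tau_j(\lambda e_i+d_i).$$

Up to a factor, this is the only relation involving neither $z$ nor any other $d_k$, so it belongs to a circuit. No vector appears on both sides, and so the circuit is crossing.

Thus all $\tau_i$ vanish except possibly one, say $\tau_1$. Removing $z$ and $d_1$ then lowers the rank of $M$, so $M$ is not 3-connected. ∎

Call a linear combination of independent vectors *mixed* if it has coefficients of both signs. Two facts will be used below.

(4.1) Each element of a cyclic configuration is a mixed combination of two others.

(4.2) If two independent vectors in a plane lie strictly on the same side of a line $Rp$, then $p$ is a mixed combination of them.

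**PROPOSITION 7.** *A prime monotypic configuration of rank at least three is cyclic.*

PROOF. The configuration is strongly monotypic by Proposition 5. Discard one vector from each opposite pair. What remains is 3-connected and has the same span. By Proposition 6(b), it suffices to show that every 3-connected, strongly monotypic $M$ of rank $n\ge3$ is cyclic. We use induction on $|M|$, noting that $|M|\ge5$.

Tutte's theorem [18], [14, Chapter 8] states that, unless $M$ is a wheel or a whirl, it has an element $z$ whose deletion or matroid contraction is 3-connected. For a deletion, the induction hypothesis contradicts Proposition 6(b). For a contraction of rank at least three, it contradicts Proposition 6(c).

Suppose the contraction has rank two. Then $z$ lies in no plane spanned by two other elements. The set $M\setminus\{z\}$ is connected and has rank three, so it contains a four-element circuit. (Otherwise any two of its elements would lie in a three-element circuit. Two such circuits through one element, in different planes, yield a four-element circuit.)

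Together with $z$, we now have five vectors of which any three are independent. Their relations form a plane, and a nonzero relation has at most one zero coefficient. Rotate a relation with no zero coefficient into its negative. The number of positive coefficients moves from some $k$ to $5-k$ in unit steps. At a step between $2$ and $3$ we obtain a crossing circuit, a contradiction.

So $M$ is a wheel or a whirl. This means that it consists of a basis $e_1,\dots,e_n$ and vectors

$$d_i=\beta_ie_{i+1}-\alpha_ie_i,\qquad\alpha_i\beta_i\ne0\quad(i\bmod n). \tag{4.3}$$

It is a wheel when the $d_i$ are dependent. Every configuration (4.3) of rank at least three is 3-connected. We claim that the labels can be chosen so that

$$\beta_{i-1}\alpha_i>0\quad\text{for all }i. \tag{4.4}$$

First let $M$ be a wheel of rank three. In suitable coordinates it consists of the vectors $u_j-u_i$ for the arcs $i\to j$ of a tournament on four affinely independent points $u_i$. The transitive tournament has the crossing circuit

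$$(u_2-u_1)+(u_4-u_2)=(u_3-u_1)+(u_4-u_3).$$

So our tournament has a directed triangle. Take its arcs as the $d_i$. They satisfy a relation with positive coefficients, and this gives (4.4).

In every other case, suppose for instance that $\beta_1\alpha_2<0$. Then

$$p=\alpha_2d_1+\beta_1d_2=\beta_1\beta_2e_3-\alpha_1\alpha_2e_1$$

is a mixed combination of $d_1$ and $d_2$. Put $S=M\setminus\{d_1,e_2,d_2\}$. The configuration $(M\setminus\{e_2\})/d_2$ can be identified with $S$ together with one of $\pm p$, and it again has the form (4.3). If $n\ge4$, it is cyclic by induction. If $n=3$, it consists of four pairwise independent vectors in a plane. By (4.1) or (4.2), $p$ is a mixed combination of two elements of $S$. Equating the two expressions for $p$ gives a crossing circuit. This proves (4.4).

Let $s_i$ be the common sign of $\beta_{i-1}$ and $\alpha_i$. For $j\notin\{i,i+1\}$, a positive combination of $d_i,\dots,d_{j-1}$ equals a positive combination of $s_je_j$ and $-s_ie_i$. This circuit is crossing if $s_i=-1$ and $s_j=+1$. As $n\ge3$, such a pair $i,j$ exists unless all the signs agree. So they do agree. Positive rescaling now turns $M$ into some $Z(n,\lambda)$, after reversing the cyclic order if the common sign is negative. ∎

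## 5. One configuration as the splitting of another

**PROPOSITION 8.** *Let $N'$ be monotypic and $d\in N'$. Let $a+b=d$ with $a\notin\operatorname{span}N'$. Then $N'\cup\{a,b\}$ is monotypic. It remains so after the removal of $d$ if and only if $d$ is extreme in $N'$. A splitting of $d$ is strongly monotypic if and only if $N'$ is strongly monotypic and $d$ is extreme.*

PROOF. In any relation, $a$ and $b$ have equal coefficients. So the new circuits are $\{a,b,d\}$ and the circuits of $N'$ through $d$ with $d$ replaced by $a,b$. The first has Radon vector $d$, and the others keep their Radon vectors. Moreover, $d$ is a Radon vector of $N'$ exactly when it is not extreme. This gives the first two assertions.

Replacing $d$ by $a,b$ keeps a crossing circuit crossing. It makes a noncrossing circuit crossing exactly when $d$ was alone on one side and the other side had at least two elements. Such a circuit exists exactly when $d$ is not extreme. ∎

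**PROPOSITION 9.** *A connected monotypic configuration $N$ which is not prime is a splitting of a connected monotypic configuration.*

PROOF. Let $(U,U')$ be a separation, with $U\cap U'=Rp$. Suppose that $U=U_1\oplus U_2$, with $p\in U_2$, disconnected $(N\cap U)\cup\{p\}$. Then $U_1$ and $U_2+U'$ would disconnect $N$. So for every separation of a connected configuration,

$$(N\cap U)\cup\{p\}\ \text{ is connected, and hence }N\cap U\text{ spans }U. \tag{5.1}$$

Call the side $U$ *pure* if $p$ is not a mixed combination of elements of $N\cap U$. At least one of $U,U'$ is pure. Otherwise we could write $p=y-z=y'-z'$, where $y,z$ are the positive and negative parts of a mixed combination in $U$, and $y',z'$ are those of one in $U'$. None of these four vectors lies in $Rp$. The two supports together form a circuit, and its Radon vector $y+z'$ lies in neither $U$ nor $U'$. This is impossible.

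Choose a separation with a pure side $U$ of least dimension. Take a basis of $U'$ from $N$, and contract all of it except one element at which $p$ has a nonzero coordinate. The result is a monotypic configuration $N_U$ in $U$, consisting of $N\cap U$ and one or both of $\pm p$. It is connected by (5.1).

We claim that $N_U$ is prime. Suppose it has a separation $(U_1,U_2)$, with $p\in U_2$ and $U_1\cap U_2=Rp_1$. Then $(U_1,U_2+U')$ is a separation of $N$. By the minimality of $U$, the vector $p_1$ is a mixed combination of elements of $N\cap U_1$. In particular $Rp_1\ne Rp$. By (5.1) applied to $N_U$, some circuit in $(N_U\cap U_2)\cup\{p_1\}$ contains $p_1$ and one of $\pm p$. Solve its relation for $p$, and substitute the mixed combination for $p_1$. The resulting vectors are independent, because the remaining elements of the circuit span a subspace meeting $U_1$ only in $0$. So $U$ is not pure, a contradiction.

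By Proposition 7 and (4.1), $U$ must be a plane. By (4.2), each open half-plane of $U$ bounded by $Rp$ contains at most one element of $N$. Since $N_U$ is connected, each contains exactly one, and these elements $a,b$ are independent. Scale them so that $d=a+b\in Rp$.

All other elements of $N$ lie in the hyperplane $U'$. The configuration $N'=(N\cap U')\cup\{d\}$ is a copy of $N/b$, so it is monotypic. It is connected by (5.1). If $d\notin N$, Proposition 8 shows that $d$ is extreme in $N'$. In either case $N$ is a splitting of $N'$. ∎

PROOF OF THEOREM B. Every configuration is a direct sum of connected ones, and each circuit lies in one summand. Configurations of rank at most two have no crossing circuits. Sufficiency therefore follows from Propositions 6(a) and 8. Necessity follows by induction on the rank from Propositions 7 and 9, together with the last assertion of Proposition 8. ∎

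**COROLLARY 9A.** *A polytope is monotypic if and only if its facet normals arise as in Theorem B from starting configurations of the following kinds: the facet normals of a segment, those of a polygon, or $Z(n,\lambda)$ with $\lambda>1$. It is strongly monotypic if and only if this can be done by splitting only extreme elements.*

PROOF. A spanning configuration is the set of facet normals of a polytope exactly when it has a relation with all coefficients positive. This property is unaffected by splitting, and it holds for a direct sum exactly when it holds for each summand. It holds for $Z(n,\lambda)$ when $\lambda>1$, because $\sum d_i=(1-\lambda)\sum e_i$. It fails when $\lambda\le1$, because the coordinate sum is then nonnegative on each $d_i$ and positive on each $e_i$. Now apply Proposition 2(c).

By Bui's criterion [4], an $n$-polytope fails to be strongly monotypic exactly when some $n+1$ of its normals lie in an open half-space, with none in the positive hull of the rest. Every circuit in such a set is crossing. Conversely, a crossing circuit extends by independent elements to such a set. ∎

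For $\lambda>1$, the cells of $Z(n,\lambda)$ are the subsets containing no pair $\{e_i,d_i\}$. The polytopes with these facet normals,

$$\{x\mid x_i\le b_i,\ \ x_{i+1}-\lambda x_i\le b_i'\quad(i\bmod n)\},$$

are therefore combinatorial cubes.

**COROLLARY 9B.** *A finite set $S$ affinely spanning $R^k$ has exactly one triangulation with vertex set $S$ if and only if the vectors $(x,1)$, $x\in S$, arise as in Theorem B. The starting configurations which can occur are those of rank at most two lying in an open half-space, and the $Z(n,\lambda)$ with $\lambda<1$.*

PROOF. Apply Proposition 2(d). A configuration lies in an open half-space exactly when it has no nonzero relation with nonnegative coefficients. This property is unaffected by splitting, and it holds for $Z(n,\lambda)$ exactly when $\lambda<1$. ∎

## 6. The functional structure of a stable family

Let $\mathcal B$ be stable, and suppose its epigraphs shatter no set of more than $m$ points. Consider the boundary points of the sets $\operatorname{cl}\operatorname{dom}f$, $f\in\mathcal B$, at which the supporting hyperplane is unique. Let $N$ be the set of unit outer normals at all such points. For each $a\in N$, fix $f_a\in\mathcal B$, translated so that the origin is such a point with normal $a$.

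**PROPOSITION 10.** *The set $N$ has at most $m$ elements and is monotypic. Each $\operatorname{cl}\operatorname{dom}f$ is an $N$-polyhedron.*

PROOF. Take distinct $a_1,\dots,a_k\in N$, and choose $\kappa\in(0,1)$ larger than all $\langle a_i,a_j\rangle$ with $i\ne j$. For small $\rho>0$, put

$$g_i=f_{a_i}(\cdot-\rho\kappa a_i). \tag{6.1}$$

Then $g_i(\rho a_i)=+\infty$, while $0$ and the other points $\rho a_j$ are interior to $\operatorname{dom}g_i$. So sums of the $g_i$ can be made infinite on any prescribed nonempty subset of the points $\rho a_j$ and finite on the rest. For small $\rho$, some member of $\mathcal B$ is also finite at all of them. Hence the points $(\rho a_j,T)$ are shattered for large $T$, and $k\le m$.

A full-dimensional closed convex set is the intersection of its tangent half-spaces [17, Theorem 18.8]. So the closed domains are $N$-polyhedra.

For a nonempty independent set $A\subset N$, the function $f_A=\sum_{a\in A}f_a$ belongs to $\mathcal B$. Its closed domain has normal cone $\operatorname{pos}A$ at the origin. Let $C$ be a circuit with Radon vector $w$. The closed domain of $f_{C^+}\,\square\,f_{C^-}$ has normal cone $\operatorname{pos}C^+\cap\operatorname{pos}C^-$ at the origin, and this is the ray of $w$. Thus $w\in N$. ∎

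**COROLLARY 10A.** *Let a nonempty family of full-dimensional convex bodies in $R^n$ be closed under translation, Minkowski addition and full-dimensional intersection. It has finite Vapnik–Chervonenkis dimension if and only if it consists of $N$-polytopes for one of the configurations $N$ in Corollary 9A.*

PROOF. Apply Propositions 10 and 3 to the indicator functions. ∎

**PROPOSITION 11.** *Each $f\in\mathcal B$ has the form $\pi_f+\psi_P$, where $P$ is an $N$-polyhedron and $\pi_f$ is a convex polynomial of degree at most two.*

PROOF. The members of $\mathcal B$ which are finite on a given open ball span a space of dimension at most $m$ there. Otherwise their values at some $m+1$ points would fill a convex cone with nonempty interior in $R^{m+1}$. An interior point of that cone would supply heights at which these points are shattered.

Translate $f$ so that $0\in\operatorname{int}\operatorname{dom}f$. On a small ball about $0$, the small translates of $f$ lie in a finite-dimensional space, and hence so do its mollifications. Since $f$ is a limit of its mollifications, it lies in their span and is smooth.

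As $f\,\square\,f=2f(\cdot/2)$, the functions $f(\cdot/2^j)$ lie in the same space. So one of them, say $g$, satisfies a finite relation $g=\sum_{j\ge1}c_jg(\cdot/2^j)$. Let $M_k$ be the maximum modulus of the $k$th-order derivatives of $g$ on a smaller closed ball. Then $M_k\le2^{-k}M_k\sum|c_j|$, so $M_k=0$ for large $k$.

Thus $f$ is a polynomial near each interior point of its domain. It is therefore a single polynomial $\pi_f$ on the interior. Being closed and convex, it equals $\pi_f$ on the closure as well.

We next bound the degree. Put

$$K=\{\pi_f\mid f\in\mathcal B,\ 0\in\operatorname{int}\operatorname{dom}f\},\qquad E=\operatorname{span}K .$$

Then $K$ is a convex cone and $\dim E\le m$. Small translates of each element of $K$ lie in $K$. So $E$ is invariant under differentiation and under all translations, and it contains every $\pi_f$. It is also invariant under $T\mapsto T(\cdot/2)$, so it contains the homogeneous parts of its elements.

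Identify vectors with linear functions. Let $G$ be the span of the ranges of all Hessians $\nabla^2T(x)$, with $T\in E$ and $x\in R^n$. The invariance properties give $G\subset E$. Fix $\pi$ in the interior of $K$ relative to $E$, and let $H(x)$ be the restriction of $\nabla^2\pi(x)$ to $G$. For $T\in E$ and small $\varepsilon$, both $\pi\pm\varepsilon T$ are convex near $0$. So the range of $\nabla^2T(0)$ lies in that of $\nabla^2\pi(0)$. By translation invariance, $H(0)$ is positive definite on $G$.

Let $u$ be any linear function in $E$. Take strict convex combinations of two members of $\mathcal B$ which represent $\pi\pm\varepsilon_0u\in K$. This gives a polyhedron $P$ with $0\in\operatorname{int}P$ such that

$$\pi+\varepsilon u+\psi_P\in\mathcal B\quad\text{for all small }|\varepsilon|. \tag{6.2}$$

Convolve the members with parameters $\pm\varepsilon$, and evaluate at $2z$. It follows that

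$$\varphi_\varepsilon(z)=\inf\{\pi(z+y)+\pi(z-y)-2\varepsilon\langle y,u\rangle\mid z\pm y\in P\} \tag{6.3}$$

agrees on $\operatorname{int}P$ with an element of $E$.

Now take $u\in G$. The $y$-gradient of the expression in (6.3) lies in $G$. For $(z,\varepsilon)$ near zero, the implicit function theorem gives a small $y\in G$ at which this gradient vanishes. By convexity, that $y$ is a minimizer. Hence

$$\varphi_\varepsilon(z)=2\pi(z)-\varepsilon^2\langle H(z)^{-1}u,u\rangle+o(\varepsilon^2).$$

Since $E$ is finite-dimensional, $\langle H(z)^{-1}u,u\rangle$ agrees near $0$ with an element of $E$. Thus $H$ has a polynomial inverse, and $\det H$ is constant. In particular $H$ is positive definite everywhere.

The Jörgens–Calabi–Pogorelov theorem [15] states that a smooth convex function on a whole Euclidean space, with constant positive Hessian determinant, is quadratic. So $\pi|_G$ is quadratic. By the definition of $G$, the polynomial $\pi$ is the sum of $\pi|_G$ and a linear function on $G^\perp$. The interior of $K$ spans $E$, so every element of $E$ has degree at most two. ∎

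We keep the notation of this proof. Adding a fixed member of $\mathcal B$ to the functions (6.2) preserves their form, provided the interiors of the domains meet. It changes $\pi$ and $P$, but $H$ remains constant and positive definite on $G$, and the conclusion about (6.3) still holds.

**PROPOSITION 12.** *One has $G\cap\operatorname{span}N=0$.*

PROOF. Suppose $0\ne u\in G\cap\operatorname{span}A$, where $A\subset N$ is independent. Add $f_A$ to the functions (6.2). Then $0\in P$, and $\langle x,a\rangle\le0$ for all $x\in P$ and $a\in A$.

Fix a small $\varepsilon\ne0$. The unconstrained minimizer $y=\varepsilon H^{-1}u$ in (6.3) is feasible for an open set of $z$. Since $\varphi_\varepsilon$ is a polynomial on $\operatorname{int}P$,

$$\varphi_\varepsilon(z)=2\pi(z)-\varepsilon^2\langle H^{-1}u,u\rangle\qquad\text{for all }z\in\operatorname{int}P .$$

On the other hand, every feasible $y$ satisfies $|\langle y,a\rangle|\le|\langle z,a\rangle|$ for $a\in A$. Hence $\langle y,u\rangle=O(|z|)$ uniformly in $y$, and convexity gives $\varphi_\varepsilon(z)\ge2\pi(z)-O(|z|)$. Letting $z\to0$ yields a contradiction. ∎

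PROOF OF THEOREM A. The first assertion is Proposition 3. For the second, put $X_1=N^\perp$. By Proposition 12, $X_1$ has a complement $X_2\subset G^\perp$. In the corresponding coordinates, every member of $\mathcal B$ has the form

$$f(x)=q(x_1)-\langle x_2,s\rangle+\psi_{P_f}(x_2),$$

and $N$ is a monotypic configuration spanning the dual of $X_2$. It remains to show that $s\in\operatorname{pos}N_0$. We may assume $N\neq\emptyset$.

Since $q$ is bounded below, its linear part lies in the range of its Hessian, and hence in $E$. So the linear function $u=\langle x_2,s\rangle$ also lies in $E$. Form the functions (6.2) for this $u$. Add to them the functions (6.1) for all elements of $N$, with $\rho$ small. The new polyhedron $P$ then has a facet through each point $\rho\kappa a$, so its set of facet normals is $N$. From now on we regard $P$ as a subset of $X_2$.

Convolve the members with parameters $0$ and $\varepsilon>0$, keep only the part depending on $x_2$, and remove their common linear term. By Proposition 11 and the choice of $X_2$, the result is affine on its domain $2P$. In terms of conjugates, there is a vector $r$ such that

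$$\sigma_P(v)+\sigma_P(v-\varepsilon s)=\sigma_{2P}(v-r)+\text{const}.$$

Let $x$ be a vertex of $P$, with normal cone $\tau$. The only way to write $2x$ as a sum of two points of $P$ is $x+x$. So $2x$ is a subgradient of the left side exactly on $\tau\cap(\varepsilon s+\tau)$. It is a subgradient of the right side exactly on $r+\tau$. Hence $r$ and $r-\varepsilon s$ both lie in $\tau$.

By Proposition 2, the cones $\tau$ are those generated by the maximal cells, and their intersection is $\operatorname{pos}N_0$. So $r$ and $r-\varepsilon s$ lie in $\operatorname{pos}N_0$. Also $s\in\operatorname{pos}N$, because $f$ is bounded below. Now (3.2) gives

$$\mu(r)=\varepsilon\mu(s)+\mu(r-\varepsilon s),$$

so $\mu(s)$ is supported on $N_0$. ∎

## 7. Concluding comments

First, the dual objects are explicit. Write $P=P(b)$ with $b_a=\sigma_P(a)$. The conjugate of (2.2) is

$$f^*(v)=q^*(v_1)+\sum_{a\in N}b_a\,\mu_a(v_2+s)$$

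when $v_2+s\in\operatorname{pos}N$, and $+\infty$ otherwise. The multipliers $\mu_a$ do not depend on $b$. So the sensitivity information which they carry is exact for every right-hand side of this tight form.

Second, Theorem A shows that the suboptimizations in [12] cannot in general be removed by enlarging the class of data. No stable family of bounded complexity contains the indicator of a full-dimensional nonpolyhedral cone, or a real-valued convex function which is not quadratic. One must then accept auxiliary variables, or descriptions whose size is not bounded in advance, as in the breakpoint calculus of [11].

Third, Theorem A describes stable families up to containment and does not enumerate the subfamilies of a standard family. For quadratic forms, that finer question is related to the Jordan algebras of symmetric matrices; see [2], and [1] for the underlying parallel sum.

Fourth, Proposition 2(c) has a toric reading. Under the usual dictionary [7, Chapter 15], Corollary 9A lists the ray configurations of the projective simplicial toric varieties which have no other small projective simplicial modification.

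Finally, the hypotheses matter. Without translations, the positive multiples of a single power $\|x\|^p$, $p>1$, are closed under both sum and convolution. We have not treated domains of lower dimension, functions unbounded below, or infinite-dimensional spaces.
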